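# Average Convergence Rate of Evolutionary Algorithms under Arbitrary Encodings: When Is Adaptation Necessary?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fixed mutation is believed to prevent linear convergence in continuous optimization. However, an evolutionary algorithm (EA) mutates genotypes, and an encoding may turn a fixed mutation into an adaptive search. This paper determines when that is possible for EAs with a fixed population size, comparison-based selection and no crossover. The genotypes form a group, and mutation multiplies them by independent, identically distributed elements. Three dichotomies are proven. First, for second countable locally compact groups and mutation laws with densities, a positive average convergence rate is attainable if and only if the group has exponential growth. Second, for countable groups, almost sure linear convergence is attainable if and only if some nontrivial quotient has only infinite conjugacy classes apart from the identity. Third, for connected Lie groups and arbitrary laws, a positive rate is attainable if and only if the group is nonabelian. In each positive case, the elitist (1+1) EA with a suitable encoding succeeds on all smooth strongly convex functions. In each negative case, every encoding and selection rule fails on almost every shifted sphere function.

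**Index Terms**—evolutionary algorithms, continuous optimization, convergence rate, genotype–phenotype map, self-adaptation, growth of groups

## I. INTRODUCTION

Must an evolutionary algorithm (EA) adapt its mutation in order to converge linearly? Chen and He [1] studied this question through the average convergence rate (ACR) of He and Lin [2],

$$R_t=1-(e_t/e_0)^{1/t},$$

where $e_t$ is the expected error after $t$ generations. They call a generator *landscape-invariant* if it has the form $Y=X+Z$ and the law of $Z$ does not depend on $X$. Their theorem gives $R_t\to0$ when $Z$ has a bounded continuous density and the optimal set is finite. They conclude that adaptation is necessary.

That analysis applies mutation directly to solutions. In general, mutation acts on a genotype, which is then decoded. The distinction matters. Mutative self-adaptation replaces $(x,\sigma)$ by $(x+\sigma z,\sigma\tau)$, where $(z,\tau)$ has a fixed law. This is multiplication by a fixed random element of an affine group. So the same operator is adaptive on solutions and invariant on genotypes.

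The question therefore becomes: *on which genotype groups can an invariant generator converge linearly, if the encoding is chosen freely?* Table I gives the answers proven here.

TABLE I: When an invariant generator suffices.

| Theorem | Genotype group | Mutation laws | Goal | Attainable exactly when the group |
|---|---|---|---|---|
| 1 | second countable, locally compact | with densities | positive ACR | has exponential growth |
| 2 | countable | all | almost sure linear convergence | has an ICC quotient |
| 3 | connected Lie | all | positive ACR | is nonabelian |

A group is *ICC* if it is nontrivial and every element other than the identity has infinitely many conjugates.

Theorem 1 is the main result. Under the density assumption of [1], it locates the obstruction in the volume growth of the genotype space. Theorem 2 shows that convergence in mean and almost sure convergence have different boundaries. Theorem 3 shows that additive mutation fails with no assumption on its law or on the number of genes.

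The negative results cover all fixed population sizes and all comparison-based selection rules, but not crossover. The positive results are existence statements. Their encodings use neutral moves and infeasible genotypes, and are not proposed as practical algorithms.

Section II reviews earlier work, and Section III sets up the model. Section IV proves the theorems. Section V applies them to three representations, and Section VI concludes.

## II. RELATED WORK

Lower bounds for fixed mutation usually fix the representation. Besides [1], Dietzfelbinger et al. [3] proved that blind search on $\{0,\dots,n\}$ takes $\Theta(\log^2n)$ steps under the best step distribution.

Linear convergence is known for several adaptive algorithms, including self-adaptive and success-based evolution strategies [4], [5] and randomized direct search [6]. Gissler [7] recently treated nondegenerate local minima. Lemma 1 below is a routine result of this kind, with a potential modelled on [5]. It is proven here because a bound in mean is needed.

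Toussaint and Igel [8] argued that self-adaptation is a use of neutrality in the encoding. Rothlauf and Goldberg [9] analyzed the effect of redundant encodings. Neither work determines which genotype spaces admit linear convergence.

Theorem 1 needs a decision tree inside the group. Whether exponential growth forces an injective Lipschitz copy of the full binary tree is a question of Rosenblatt [10], in the form given in [11]. The proof avoids that question by allowing long unbranched stretches. Its starting point, a geodesic tree, follows Lyons [12]. The new step is to rule out every mutation from one tree vertex to another that is not its child.

The condition in Theorem 2 was found by Frisch, Hartman, Tamuz and Vahidi Ferdowsi [13] to characterize the countable groups that are not Choquet–Deny. Lemma 5 adapts their switching elements; see also the forests of Erschler and Kaimanovich [14]. The proof of Theorem 3 borrows the dyadic accounting of information from Pătraşcu and Demaine [15], and the look-down ordering of a genealogy from Donnelly and Kurtz [16].

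## III. DEFINITIONS

### A. Invariant EAs with Encodings

Let $G$ be a group with identity $1$ and measurable multiplication. Topological groups carry their Borel sets. An *encoding* is a measurable map $g:G\to\mathbb R^d\cup\{\dagger\}$, and $g(\gamma)$ is the *phenotype* of $\gamma$. The symbol $\dagger$ denotes an infeasible solution, with $f(\dagger)=+\infty$.

**Algorithm 1** An invariant EA

1. Initialize $X_0\in G^N$.
2. For $t=1,2,\dots$:
   - select a parent map $\pi_t:\{1,\dots,N\}\to\{1,\dots,N\}$;
   - draw $Z_t\in G^N$ from a fixed law $\nu$, independently of the past;
   - set $X_t(i)=X_{t-1}(\pi_t(i))\,Z_t(i)$.

The map $\pi_t$ is any measurable function of a random seed, $X_0$, the earlier mutations, and the rankings of $X_0,\dots,X_{t-1}$ by $f\circ g$, including ties. The encoding, $\nu$, the law of $X_0$ and the selection rule do not depend on $f$.

Coordinates of $Z_t$ may be dependent, and some may be identically $1$. Thus the invariant EAs of [1] are included, by listing parents and offspring together.

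The *(1+1) EA* starts at $1$. It replaces $\gamma$ by $\gamma z$ whenever $f(g(\gamma z))\le f(g(\gamma))$, where $z$ has a fixed law on $G$.

### B. Rates and Growth

Let $\mathrm{err}_t$ be the best fitness found up to generation $t$, minus the minimum $f^*$. Put $e_t=\mathbb E[\mathrm{err}_t]$ and assume $e_0<\infty$. If $e_t=0$, put $R_t=1$. Otherwise

$$0\le R_t\le(\ln e_0-\ln e_t)/t.\tag{1}$$

Let $\mathcal C$ be the class of strongly convex functions on $\mathbb R^d$ with Lipschitz gradient. It contains the shifted spheres $f_a(x)=\|x-a\|^2$.

*Definition 1:* An EA has a *positive ACR* if $\liminf R_t>0$ on every $f\in\mathcal C$. It has a *zero ACR* if $R_t\to0$ on $f_a$ for Lebesgue-almost every $a$.

*Definition 2:* Let $G$ be locally compact, with left Haar measure $\mathrm{vol}$. It has *exponential growth* if $\limsup n^{-1}\ln\mathrm{vol}(U^n)>0$ for some compact $U$. The law $\nu$ *has densities* if each coordinate of $Z_t$ either is identically $1$ or has a density with respect to $\mathrm{vol}$.

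On a countable discrete group, every law has densities.

## IV. GENERAL ANALYSES

### A. Search along a Tree

All the positive results implement the following procedure. Fix a list of $2^j$ signed coordinate vectors in which all $2d$ of them occur. Put $p=2^{-j-1}$ and $\eta=p/2$.

**Algorithm 2** Coordinate search with a success rule

1. Start at $(x,\sigma)=(0,1)$.
2. In each round, draw a uniform entry $v$ of the list and a fair coin.
3. If the coin is $1$ and $f(x+\sigma v)\le f(x)$, move to $(x+\sigma v,2\sigma)$. Otherwise move to $(x,2^{-\eta}\sigma)$.

*Lemma 1:* For $f\in\mathcal C$, the expected error of Algorithm 2 after $k$ rounds is $O(e^{-ck})$ for some $c>0$.

*Proof:* Let $\mu$ be the convexity constant and $\Lambda$ the Lipschitz constant of the gradient. Put

$$s=\sqrt{f(x)-f^*},\qquad \alpha=\sqrt{2\mu/d}/\Lambda,\qquad y=2+\log_2\frac{\sigma}{\alpha s}.$$

Since $\|\nabla f\|^2\ge2\mu s^2$, some listed $v$ has $\langle\nabla f,v\rangle\le-\Lambda\alpha s$. If $y\le2$, this direction lowers $f$ by at least $\Lambda\alpha s\sigma/2$. If $|y|<1$, it therefore lowers $\log_2s$ by at least a constant $\delta>0$.

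Every point at least as good as $x$ lies within $s\sqrt{2/\mu}$ of the minimizer. So there is a constant $y_1\ge1$ such that no round succeeds when $y>y_1$.

Define $\varphi(0)=0$, $\varphi'(y)=-1$ for $y<0$, and $\varphi'(y)=\exp(-4\min(y,y_1+1)/\eta)$ for $y>0$. Then $\varphi$ is nonnegative and 1-Lipschitz. Let $A=2/(\delta p)$ and

$$\Psi=(A+1)\log_2s+\varphi(y),$$

with $\Psi=-\infty$ if $s=0$. As $s$ never increases, the increment of $\Psi$ is at most

$$Y=\varphi(y+\zeta)-\varphi(y)-A\delta\,\mathbf 1[\log_2s\text{ drops by at least }\delta].$$

Here $\zeta=1$ on success and $\zeta=-\eta$ on failure. Condition on the current state.

- If $y\le-1$, then $\mathbb EY\le-p+\eta<0$.
- If $|y|<1$, then $\mathbb EY\le1-A\delta p=-1$.
- If $y\ge1$, failure has probability at least $1/2$ and lowers $\varphi$ by at least $\eta\varphi'(y)$. Success requires $y\le y_1$ and raises $\varphi$ by at most $\eta\varphi'(y)/4$. So $\mathbb EY\le-\eta\varphi'(y)/4$.

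Thus $Y$ is bounded and has uniformly negative conditional mean. Hence $\mathbb Ee^{\lambda\Psi}$ decays geometrically for small $\lambda>0$. Because $s$ is bounded and $\varphi\ge0$, we have $s^2=O(e^{\lambda\Psi})$ for small $\lambda$. ∎

*Definition 3:* Consider an infinite rooted tree in which each vertex has one or two children. A vertex with two children is a *fork*. A law on $G$ *follows* the tree if there are disjoint measurable *cells* $D_v\subset G$, with $1\in D_{\rm root}$, such that for every $v$ and every $\gamma\in D_v$:

1) almost surely, $\gamma z$ lies either in the cell of a child of $v$ or in no cell;
2) the cells of the children of $v$ have equal positive probabilities.

*Lemma 2:* If a law follows a tree, there is an encoding under which the (1+1) EA performs one round of Algorithm 2 per $j+1$ forks passed. At each vertex, at least one child is always accepted. The ACR is positive if, in addition, there are $p_0,\beta>0$ such that:

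- every child probability is at least $p_0$;
- every path of $k$ steps from the root passes at least $\beta k$ forks.

*Proof:* Label the children of each fork $0$ and $1$, so that the path to $v$ spells a bit string. Cut it into groups of $j+1$ bits. Read each complete group as a direction and a coin. Apply the success update if the coin is $1$, and the failure update otherwise. Let $g$ equal the resulting point on $D_v$, and $\dagger$ outside the cells.

A child has the phenotype of its parent unless it completes a group with coin $1$. In that case it is accepted exactly when $f$ does not increase. The next accepted child is uniform among the acceptable children. This is Algorithm 2.

Under the additional assumptions, $t$ generations contain at least $p_0t/2$ acceptances, except with probability $e^{-p_0t/8}$. These complete a number of rounds linear in $t$. Lemma 1 gives $e_t=O(e^{-c't})$ with $c'>0$. ∎

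### B. Analysis of Generators with Densities

Suppose that $G$ is second countable, locally compact and of exponential growth. Enlarge $U$ in Definition 2 to a compact symmetric neighbourhood of $1$. On the subgroup $\bigcup_nU^n$ use the left-invariant metric

$$\mathrm{dist}(x,y)=\min\{n:x^{-1}y\in U^n\}.$$

The first lemma finds trees whose branches stay apart.

*Lemma 3:* There is an integer $C\ge1$ with the following property. For each integer $r\ge1$ there are $\beta>0$ and finite rooted trees of unbounded height, with positions $y(v)$ and $y(\mathrm{root})=1$, such that:

1) every vertex above the last level has one or two children;
2) a parent and its child are at distance at most $5r$;
3) if $\mathrm{dist}(y(u),y(v))\le30r$, then $u,v$ are at tree distance at most $C$;
4) every path of $k$ steps from the root passes at least $\beta k$ forks.

*Proof:* Take a maximal set containing $1$ whose points are at distance at least $3$ from each other. Join points at distance at most $5$. The resulting graph is connected, and its graph distance is at most $\mathrm{dist}$. The translates $xU$ by its vertices are disjoint, so its degree is bounded by some $D\ge2$. The translates $xU^2$ cover the subgroup, so its balls grow exponentially along a subsequence.

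Hence there is $c>0$ such that, for each $r$, infinitely many multiples $n$ of $r$ have at least $e^{4cn}$ vertices at graph distance $n$ from $1$. Fix such an $n$, and take a breadth-first spanning tree truncated at depth $n$.

Say that two vertices *conflict* if their distance is at most $30r$ and their tree distance exceeds $C_0r$, where $C_0>30$. Their depths differ by at most $30r$. So both lie more than $(C_0-30)r/2$ levels below their last common ancestor.

Keep each tree edge independently with probability $e^{-c}$. Call a path from the root to depth $n$ *good* if it is kept and no vertex conflicting with one of its vertices is joined to it by kept edges.

A given path has at most $(n+1)D^{31r}$ conflicting vertices. Each needs more than $(C_0-30)r/2$ kept edges off the path. Decreasing events are positively correlated by Harris's inequality, so the path is good with probability at least

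$$e^{-cn}\big(1-e^{-c(C_0-30)r/2}\big)^{(n+1)D^{31r}}\ge e^{-2cn}.$$

The last inequality holds for a large integer $C_0$ that does not depend on $r$. Thus some outcome has at least $e^{2cn}$ good paths. Their union contains no conflict.

Retain only its vertices whose depth is a multiple of $r$. They form a tree of height $n'=n/r$, with at most $D^r$ children per vertex. It satisfies 2), and 3) with $C=C_0+2$.

In this tree, let $\ell(v)$ count the leaves below $v$. Choose $v_0$ maximizing $\ell(v)e^{c\,\mathrm{depth}(v)}$. Comparison with the root gives $\ell(v_0)\ge e^{cn'}$, so the height below $v_0$ tends to infinity with $n$. By maximality, a vertex $k$ levels below $v_0$ has at most $e^{-ck}\ell(v_0)$ leaves.

Define $\epsilon$ by $1-D^r\epsilon=e^{-c/2}$. Descending from $v_0$, keep at each vertex the child with the most leaves. Keep the second largest child too if it has at least a fraction $\epsilon$ of the leaves.

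A step from a fork retains at least a fraction $\epsilon$ of the leaves, and any other step retains at least $e^{-c/2}$. A path with $k$ steps and $b$ forks therefore satisfies $\epsilon^be^{-ck/2}\le e^{-ck}$. This proves 4). Finally, translate $v_0$ to $1$. ∎

A mutation long enough to reach a child might also reach a parent or a sibling. The next lemma displaces the vertices to prevent this.

*Lemma 4:* There are a finite set $S\subset G$, a neighbourhood $O$ of $1$, and an infinite rooted tree with distinct positions $x(v)$ and $x(\mathrm{root})=1$, such that:

1) each vertex has one or two children, and paths of $k$ steps from the root pass at least $\beta k$ forks for some $\beta>0$;
2) $x(v)^{-1}x(u)\in S$ if and only if $u$ is a child of $v$;
3) if $s\in S\cup\{1\}$ and $x(u)\in x(v)sO$, then $x(u)=x(v)s$.

*Proof:* By compactness, choose a finite symmetric $F\subset U^2$ with $1\in F$ and $U^2\subset FU$. Then $U^{n+1}\subset F^nU$. Since $|F^n|$ is submultiplicative, it grows exponentially.

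Take $C$ from Lemma 3 and put $Q=3^{C+1}$. At most $Q$ vertices lie within tree distance $C$ of any vertex.

*Step 1: every translate of a fixed finite set has many squares.* Some $a\in F$ has infinitely many conjugates in $\langle F\rangle$. Otherwise the centre of $\langle F\rangle$ would have finite index, and its growth would be polynomial.

Choose $Q^2+1$ elements $b_i\in\langle F\rangle$ with distinct conjugates $b_i^{-1}ab_i$. Let $J$ consist of all $b_i$ and $ab_i$, and choose $r_0$ with $J\subset F^{r_0}$. For every $s$ and $b$,

$$b^{-1}ab=(sb)^{-2}\,sa^{-1}s^{-1}\,(sab)^2.$$

So the pairs $((sb_i)^2,(sab_i)^2)$ are distinct. Hence the elements of $sJ$ have more than $Q$ distinct squares.

*Step 2: choice of $S$.* A *request* consists of $s_0\in F^{7r}$ and a set $P\subset F^{8r(C+1)}$ with $1\in P$ and $|P|\le Q$. An element $s\in s_0F^r\setminus P$ *answers* it if

$$s\in S,\qquad u^{-1}s\notin S\ \ (u\in P\setminus\{1\}),\qquad s^{-1}u\notin S\ \ (u\in P).\tag{2}$$

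Let $S$ be a uniformly random subset of $F^{8r}\setminus\{1\}$. Call $s\in s_0F^r\setminus P$ a *candidate* if $s^2\notin P$. A candidate differs from all the elements that (2) excludes from $S$. So it answers the request with probability at least $2^{-2Q}$.

Applying Step 1 to the sets $s_0\gamma J$, for $\gamma\in F^{r-r_0}$, gives at least $|F^{r-r_0}|/|J|-Q$ candidates. Condition (2) involves at most $2Q$ elements, and each element is involved for at most $2Q$ candidates. Thus a fraction $1/(4Q^2)$ of the candidates can be chosen to give independent events.

A request is therefore unanswered with probability at most $\exp(-e^{c'r})$, for some $c'>0$ and all large $r$. There are only $e^{O(r)}$ requests. Fix $r$ and $S$ so that every request has an answer.

*Step 3: placing the vertices.* Take a tree from Lemma 3. Starting from $x(\mathrm{root})=1$, place its vertices in breadth-first order, maintaining $\mathrm{dist}(x(v),y(v))\le2r+1$.

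Let $v'$ be the next vertex and $v$ its parent. Since $\mathrm{dist}(x(v),y(v'))\le7r+1$, some $s_0\in F^{7r}$ has $\mathrm{dist}(x(v)s_0,y(v'))\le1$. Let $P$ consist of the elements $x(v)^{-1}x(u)$, where $u$ is already placed and within tree distance $C$ of $v'$. This is a request. Choose an answer $s$ and set $x(v')=x(v)s$. The distance bound is maintained because $F^r\subset U^{2r}$.

By (2) and $s\notin P$, distinctness and 2) hold for pairs at tree distance at most $C$. Any other pair satisfies

$$\mathrm{dist}(x(u),x(v))>30r-2(2r+1)\ge24r.\tag{3}$$

Since $S\subset U^{16r}$, distinctness and 2) hold for these pairs too.

All steps lie in the finite set $S$, so König's lemma gives an infinite tree satisfying 1), 2) and (3). By (3), only finitely many elements of the form $(x(v)s)^{-1}x(u)$ lie in $U$. Choose $O\subset U$ to exclude those different from $1$. ∎

*Theorem 1:* Let $G$ be a second countable locally compact group and $d\ge1$.

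1) If $G$ has exponential growth, then the (1+1) EA has a positive ACR for some encoding and some continuous, compactly supported mutation density.
2) Otherwise, every invariant EA whose mutation law has densities has a zero ACR.

*Proof:* 1) Use Lemma 4. Choose an open, symmetric, relatively compact neighbourhood $W$ of $1$ such that $W^2\subset O$ and $s^{-1}W^3sW^3\subset O$ for all $s\in S$. The cells $D_v=x(v)W$ are disjoint.

Take a continuous probability density that equals a constant $c_0>0$ on $WSW$ and vanishes outside $W^2SW^2$. Let $\gamma=x(v)w\in D_v$. If $\gamma z\in D_u$ with $z\in W^2sW^2$, then $x(u)\in x(v)sO$. So $u$ is a child of $v$.

The cell of a child at $x(v)s$ is reached exactly when $z\in w^{-1}sW$. By left invariance this has probability $c_0\mathrm{vol}(W)$. Lemma 2 now applies.

2) Fix $\epsilon>0$. For a compact $U\ni1$ and a number $M$, call $Z_t$ *tame* if it lies in $U^N$ and each nontrivial coordinate lies where its density is at most $M$. Choose $U$ and $M$ so that $Z_t$ is tame with probability at least $e^{-\epsilon}$, and $X_0\in U^N$ with probability at least $1/2$.

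Let $A_t$ be the event that $X_0\in U^N$ and $Z_1,\dots,Z_t$ are tame. Then $\Pr(A_t)\ge e^{-\epsilon t}/2$, and on $A_t$ all genotypes lie in $U^{t+1}$.

Put $\delta=e^{-4\epsilon t}$. Given the past, a tame mutation produces a genotype with density at most $M$. So the probability that $A_t$ occurs and some phenotype comes within $\delta$ of $a$ is at most

$$tNM\,\mathrm{vol}\{\gamma\in U^{t+1}:\|g(\gamma)-a\|\le\delta\}+\sum_i\Pr(\|g(X_0(i))-a\|\le\delta).$$

The integral of this bound over $a$ is at most $N(tM\,\mathrm{vol}(U^{t+1})+1)(2\delta)^d$. This is below $e^{-3\epsilon t}$ for large $t$. By Markov's inequality and the Borel–Cantelli lemma, for almost every $a$ the bound is eventually below $e^{-2\epsilon t}$. Then

$$e_t\ge(e^{-\epsilon t}/2-e^{-2\epsilon t})\,\delta^2.$$

By (1), $\limsup R_t\le9\epsilon$. Let $\epsilon\to0$ along a sequence. ∎

### C. Analysis of Almost Sure Convergence

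Part 2) of Theorem 1 rests on unlikely runs that contain only common mutations. A typical run can exploit rare mutations.

Define $\mathrm{rk}(n)=k$ when $2^{k-1}$ is the largest power of two dividing $n$. Take two letters of each rank $k\ge1$. A word is *valid* if its $n$th letter has rank $\mathrm{rk}(n)$ for every $n$. The valid words form a full binary tree.

*Lemma 5:* In an ICC group, values can be assigned to the letters so that the following holds. Let $\omega$ be a valid word followed by at most one arbitrary letter, and let $\omega'$ be valid. If their products are equal, then $\omega=\omega'$.

*Proof:* Assign values one at a time, in order of rank. For a letter of rank $k$, let $P$ be the set of products of at most $2^k$ earlier letters. We seek a value $b$ such that:

- (i) the elements $ubv$, for $(u,v)\in P\times P$, are distinct and lie outside $P$;
- (ii) $PbPbP$ is disjoint from $P\cup PbP$.

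Call a set *thin* if finitely many cosets of infinite-index subgroups cover it. No group is thin in itself, by Neumann's lemma [17]. In an ICC group, the centralizer of each $h\ne1$ has infinite index. Hence the values violating (i) form a thin set.

Condition (ii) excludes finitely many equations, say $m$, of the form $bvb=ub^ew$ with $e\in\{0,1\}$. If $b$ and $bh$ solve the same equation, then

$$(vb)^{-1}h(vb)=w^{-1}h^ewh^{-1}.$$

For fixed $h\ne1$, this confines $b$ to a thin set.

Take distinct $h_0,\dots,h_m$. Outside a thin set of $b$, all $bh_i$ satisfy (i), and no two solve the same equation. One of them therefore solves none of the $m$ equations. It is the required value.

Now use induction on the total length of $\omega$ and $\omega'$. Let $b$ be the last-assigned letter occurring in either word, and let $k$ be its rank. Both words have length at most $2^k$. The letter $b$ occurs at most twice in $\omega$ and at most once in $\omega'$.

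By (i) and (ii), it occurs exactly once in each. Moreover, the two prefixes before it have equal products, and so do the two suffixes. In a valid word, the parts before and after the letter of highest rank are valid. So the induction hypothesis applies to both pairs. ∎

*Theorem 2:* Let $G$ be countable and $d\ge1$.

1) If $G$ has an ICC quotient, then for some law and encoding, the (1+1) EA satisfies $\limsup t^{-1}\ln\mathrm{err}_t<0$ almost surely on each $f\in\mathcal C$.
2) Otherwise, every invariant EA satisfies $t^{-1}\ln\mathrm{err}_t\to0$ almost surely on $f_a$, for almost every $a$.

*Proof:* 1) Apply Lemma 5 in the quotient, and lift each letter to $G$. Give each letter of rank $k$ probability $1/(2k(k+1))$. This law follows the tree of valid words. The cell of a word is the preimage of its product.

Use the encoding of Lemma 2. The waiting times for successive acceptances are dominated by independent geometric variables. The $n$th has mean $2k(k+1)$, where $k=\mathrm{rk}(n)$.

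These means have bounded averages, because at most $n/2^{k-1}$ of the first $n$ integers have rank $k$. The variances are $O(\log^4n)$. By Kolmogorov's strong law, $n$ acceptances take $O(n)$ generations almost surely. By Lemma 1 and the Borel–Cantelli lemma, the error almost surely decays geometrically in the number of rounds.

2) For a normal subgroup $H$, put

$$Y_n^H=\ln\#\{Z_1(i_1)\cdots Z_n(i_n)H:1\le i_1,\dots,i_n\le N\},\qquad h(H)=\inf_n\frac{\mathbb EY_n^H}{n}.$$

By the subadditive ergodic theorem, $Y_n^H/n\to h(H)$ almost surely. We claim that $h(\{1\})=0$.

The function $h$ is nonincreasing in $H$. If $H_j$ increases to $H$, then $\mathbb EY_n^{H_j}$ decreases to $\mathbb EY_n^H$, so $h(H)=\inf_jh(H_j)$. As $G$ is countable, the same holds for the union of any chain. Zorn's lemma gives a maximal normal $H$ with $h(H)=h(\{1\})$.

Suppose that $H\ne G$. Passing to $G/H$, we may assume $H=\{1\}$. The group is not ICC, so some nontrivial conjugacy class is finite. Let $A$ be the normal subgroup it generates. The centre of $A$ has finite index, so $A$ has polynomial growth. Word length in $A$, with that class as generating set, is invariant under conjugation by $G$.

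Fix $n$ and $\epsilon>0$. Cut $kn$ generations into $k$ blocks of length $n$. In each block, choose one representative product for every coset of $A$ that occurs. Each block product is then a representative times an element of $A$.

Choose $\ell$ so that, with probability at least $1-\epsilon$, all these elements of $A$ in a given block have length at most $\ell$. Call the other blocks *exceptional*.

Specify the exact product in each exceptional block and the representative in every other block. This determines the whole product up to an element of $A$ of length at most $k\ell$. Therefore

$$\mathbb EY_{kn}^{\{1\}}\le k\,\mathbb EY_n^A+\epsilon kn\ln N+O(\ln k).$$

It follows that $h(\{1\})\le h(A)$, contradicting maximality. So $H=G$, which proves the claim.

Thus, given $X_0$ and the mutations, only $e^{o(t)}$ genotypes are possible in generation $t$, whatever the selection. For each $\epsilon>0$, the $e^{-\epsilon t}$-neighbourhoods of their phenotypes have summable volumes. Almost every $a$ lies in only finitely many of these neighbourhoods and equals no such phenotype. Fubini's theorem completes the proof. ∎

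### D. Analysis of Generators without Densities

A singular law on $\mathbb R$ can have rationally independent samples. A single gene then identifies the entire set of inherited mutations, and counting arguments fail. If $G$ is abelian, however, the *order* of the mutations is lost. The next lemma measures the cost of that loss.

Below, $H$, $I$ and $\mathrm{KL}$ denote entropy, mutual information and relative entropy, in nats.

Let $P=2^L$ with $L\ge2$, and fix integers $0=k_0<k_1<\dots<k_{2P}\le K$. Let $\rho$ be a permutation of the *labels* $1,\dots,K$. Let $\xi=(\xi_1,\dots,\xi_{2P})$ be a sequence of $m$-bit *chunks*. *Phase* $j$ consists of the labels $\rho(k)$ with $k_{j-1}<k\le k_j$. Assume:

- (A1) The pair $(\rho,\xi)$ is uniform on a set containing at least a fraction $e^{-\kappa}$ of all pairs, where $\kappa\ge\ln(K+1)$.
- (A2) Each label $z$ has a *mark* $w_z$, a function of $(\rho,\xi)$ with values in an alphabet of size $M$. For every $j$, the marks in the first $j$ phases are determined by $\rho(1),\dots,\rho(k_j)$ and $\xi_1,\dots,\xi_j$.

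Take a window of $P$ consecutive phases, and halve it repeatedly to form a binary tree. A node $V$ has earlier half $V0$, later half $V1$, and label set $U_V$. Let $\mathcal F_V$ consist of the ordered list of all labels before $V$, the chunks before $V$, and the label sets of $V$ and its ancestors.

A node with at least four phases is *balanced* if each quarter holds at least $1/64$ of its labels. For its third quarter $B=V10$, put

$$J_V=I\big(\xi;\,U_B,(w_z)_{z\in U_B}\mid\mathcal F_{V1}\big).$$

*Lemma 6:* The sum of $J_V$ over the balanced nodes is $O((K+P\kappa)\ln L)$, with a constant depending only on $M$.

*Proof:* Write $\lesssim$ for inequality up to such a constant.

The relative entropy of $(\rho,\xi)$ with respect to the fully uniform law is at most $\kappa$. The chain rule gives the following fact about functions $A,A'$ of $(\rho,\xi)$.

(∗) If $A$ given $A'$ is uniform on $n_0$ values under the fully uniform law, then $H(A\mid A')\ge\ln n_0-\kappa$.

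Put $\Delta(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. This is the square of a metric. It is jointly convex and at most $\min\{2,\mathrm{KL}(p\|q)\}$. Conversely [18],

$$\mathrm{KL}(p\|q)\le\big(2+\ln\max_i(p_i/q_i)\big)\,\Delta(p,q).\tag{4}$$

*Step 1: two telescoping sums.* For an inner node $V$ and $z\in U_V$, let $\varepsilon_z\in\{0,1\}$ indicate the half containing $z$. Let $\theta_V$ be the law on $\{0,1\}$ given by the relative sizes of the two halves. Let $p_z^V$ be the law of $w_z$ given $(\mathcal F_V,\xi)$. Define

$$D_V=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\varepsilon\mid\mathcal F_V,\xi,w)\,\big\|\,\theta_V^{\otimes U_V}\big),\qquad A_V=\mathbb E\sum_{z\in U_{V1}}\Delta(p_z^{V1},p_z^V).$$

The logarithm of the number of possible splits is at least $|U_V|H(\theta_V)-\ln(K+1)$. Hence (∗) gives

$$D_V\le I(w;\varepsilon\mid\mathcal F_V,\xi)+2\kappa.$$

In depth-first order, the data $\mathcal F$ of a node determine the data and the splits of all earlier nodes. So these mutual informations sum to at most $H(w)$.

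For a fixed label $z$, the laws $p_z^V$ form a martingale along the nodes containing $z$. The expected relative entropies of its increments sum to at most $\ln M$. Therefore

$$\sum_VD_V\le K\ln M+2P\kappa,\qquad\sum_VA_V\le K\ln M.\tag{5}$$

*Step 2: marks in one half barely predict each other.* Let $Y$ be a node for which both weights of $\theta_Y$ are at least $1/64$. For $z\in U_Y$, let $o_z=w_z$ if $z\in U_{Y0}$, and let $o_z=*$ otherwise. Read these observations in numerical order of the labels. Put

$$c_z=(\mathcal F_Y,\xi,o_{<z}),\qquad q_z^Y=\mathrm{law}(w_z\mid c_z),\qquad q_z^+=\mathrm{law}(w_z\mid c_z,\varepsilon_z).$$

The chain rule and convexity give

$$\mathbb E\sum_{z\in U_Y}\mathrm{KL}\big(\mathrm{law}(\varepsilon_z\mid c_z,w_z)\,\|\,\theta_Y\big)\le D_Y.\tag{6}$$

The left side equals

$$\mathbb E\sum_{z\in U_Y}\Big[\mathrm{KL}\big(\mathrm{law}(\varepsilon_z\mid c_z)\,\|\,\theta_Y\big)+\mathrm{KL}(q_z^+\|q_z^Y)\Big].$$

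By Pinsker's inequality, the first term is bounded below by a positive constant whenever either half has conditional probability below $1/128$. So for any numbers $u_z\in[0,2]$ determined by $c_z$, and for $i\in\{0,1\}$,

$$\mathbb E\sum_{z\in U_Y}u_z\lesssim\mathbb E\sum_{z\in U_{Yi}}u_z+D_Y.\tag{7}$$

By (A2), $(\mathcal F_{Y1},\xi)$ determines $(c_z,\varepsilon_z)$. Hence $q_z^+=\mathbb E[p_z^{Y1}\mid c_z,\varepsilon_z]$. Convexity gives $\mathbb E\sum_{z\in U_{Y1}}\Delta(q_z^+,p_z^Y)\le A_Y$. Replace $q_z^+$ by $q_z^Y$ using (6), and then apply (7). This yields

$$\mathbb E\sum_{z\in U_Y}\Delta(q_z^Y,p_z^Y)\lesssim D_Y+A_Y.\tag{8}$$

*Step 3: the predictions barely depend on later chunks.* Let $V$ be balanced and take $Y=V$. Let $\xi'$ consist of the chunks up to the end of $V0$. Define

$$\tilde q_z=\mathrm{law}(w_z\mid\mathcal F_V,\xi',o_{<z},\varepsilon_z=0),$$

using the uniform law if the condition is null. This is determined by $c_z$, and also by $\mathcal F_{V1}$.

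By (A2), $(\rho,\xi')$ determines $(\mathcal F_V,o)$. The chain rule and (∗) give

$$\mathbb E\sum_{z\in U_{V0}}\mathrm{KL}(q_z^+\|\tilde q_z)\le I(\xi;o\mid\mathcal F_V,\xi')\le\kappa.$$

Using (6) and (7) again,

$$\mathbb E\sum_{z\in U_V}\Delta(q_z^V,\tilde q_z)\lesssim D_V+\kappa.\tag{9}$$

*Step 4: conclusion.* Put $W=V1$. Let $r_z$ be $\tilde q_z$ mixed with the uniform law, the latter with weight $1/L$. Compare $q_z^W$, $p_z^W$, $p_z^V$, $q_z^V$, $\tilde q_z$ and $r_z$ in succession. By (8) for $W$ and $V$, and by (9),

$$\mathbb E\sum_{z\in U_W}\Delta(q_z^W,r_z)\lesssim D_V+D_W+A_V+A_W+\kappa+|U_V|/L.\tag{10}$$

With the observations $o$ of the node $W$, we have $J_V=I(\xi;o\mid\mathcal F_W)$. Expand this by the chain rule. In each term, replace $o_z$ by the more informative pair $(w_z,\varepsilon_z)$. Since $\mathcal F_W$ determines $r_z$, (6) gives

$$J_V\le\mathbb E\sum_{z\in U_W}\mathrm{KL}(q_z^W\|r_z)+D_W.$$

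All entries of $r_z$ are at least $1/(ML)$. Apply (4) and (10), and sum using (5) and $\sum_V|U_V|\le KL$. ∎

*Lemma 7:* For each $N$ there is $c>0$ such that the following holds for all large $n$. Run any invariant EA on an abelian group, with objective $f_a$ and $a$ uniform in $[0,1]^d$. The probability of producing a phenotype within $2^{-n}$ of $a$ by generation

$$T=\lfloor cn\ln n/\ln\ln n\rfloor$$

is less than $n^{-2}$.

*Proof:* Suppose otherwise, with $c\le1$. Implied constants below depend only on $N$. Fix $a_2,\dots,a_d$, $X_0$ and the seed so that the probability remains at least $n^{-2}$.

Choose $P=2^L\in(n^{1/4}/2,n^{1/4}]$ and $m=\lfloor n/(2P)\rfloor$. Split the first $2Pm$ binary digits of $a_1$ into chunks. The first $j$ chunks specify a closed interval $I_j$ of length $2^{-mj}$.

*Step 1: phases.* The *critical numbers* of a population are the first coordinates of its feasible phenotypes, together with the values of $a_1$ at which two phenotypes with different first coordinates tie. Each such pair ties at exactly one value. A population is *$j$-critical* if one of its critical numbers lies within $2^{-mj}$ of $I_j$.

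Let $t_j$ be the first $j$-critical generation, truncated at $T$. Then $0=t_0\le t_1\le\dots\le t_{2P}$. Before $t_j$, all rankings are the same for every $a_1\in I_j$. So the run up to $t_j$ is determined by the mutations and the first $j$ chunks. On success, $X_{t_j}$ is $j$-critical for every $j$.

Put $K=4P\lceil T/P\rceil$. Draw a table of $K$ independent mutation vectors, and read it in a uniformly random order $\rho$. In phase $j$, first discard $K/(4P)$ entries unseen, and then use one entry for each generation in $(t_{j-1},t_j]$. This preserves the law of the run and uses at most $K$ entries. Let $k_j$ be the last position of phase $j$.

Fix the table so that, for at least a fraction $n^{-2}$ of the pairs $(\rho,\xi)$, every $X_{t_j}$ is $j$-critical.

*Step 2: genealogy.* Order each population by a permutation $\sigma_t$, working backwards from the identity at $t_{2P}$. To obtain $\sigma_{t-1}$, list $\pi_t(\sigma_t(1)),\dots,\pi_t(\sigma_t(N))$, delete repetitions, and append the remaining indices in increasing order.

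Call $i$ the *level* of the individual $\sigma_t(i)$. A parent's level is at most its child's. So the levels $\lambda_t$ along an ancestral line change fewer than $N$ times. The genotype at the end of the line is, in additive notation,

$$X_0(i_0)+\sum_tZ_t(\sigma_t(\lambda_t)).\tag{11}$$

Mark the label used in generation $t$ by $\sigma_t$, and give all other labels a blank mark. Thus $M=N!+1$. For each $j$, record:

- $k_j$ and $\sigma_{t_j}$;
- the one or two individuals of $X_{t_j}$ that give a critical number near $I_j$;
- which of the boundedly many dyadic intervals near that number is $I_j$;
- for those individuals, the index $i_0$ and the ancestral levels, as step functions of the reading position.

There are $K^{O(P)}$ possible records. Condition on the most frequent record among the pairs from Step 1. Then (A1) holds with $\kappa=O(P\ln K)$. Condition (A2) holds because $\sigma_{t_j}$ is now fixed, and the earlier orders follow from it and the parent maps.

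*Step 3: decoding.* Let $V$ have $4b$ phases, and let its third quarter $B$ end with phase $j$. Call $V$ *clean* if the ancestral levels recorded for $j$ are constant on $B$, except possibly in its last $\lfloor mb/\ln^2K\rfloor$ positions.

Suppose we know $\mathcal F_{V1}$, the marked set $U_B$, and the ordered list of labels in those last positions. If $V$ is clean, commutativity lets us evaluate (11). This recovers $I_j$, and hence the $b$ chunks of $B$. The extra list has entropy at most $mb/\ln K$. By (∗), for large $n$,

$$J_V\ge mb\ln2-\kappa-mb/\ln K\ge mb/2.\tag{12}$$

*Step 4: counting.* Call $V$ *light* if $|U_V|\le16bK/P$. Every phase has at least $K/(4P)$ labels, so light nodes are balanced. In any window, at least three quarters of the nodes of each size are light. Hence

$$\sum_{V\text{ light}}b\ge3P(L-1)/16.$$

A change of level $v$ positions before $k_j$ can make a light node unclean only if $mb/\ln^2K<v\le16bK/P$. As $K/(Pm)=O(\ln n)$, this allows $O(\ln\ln n)$ dyadic values of $b$ for each $j$.

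Start the window at a uniformly random phase in $\{1,\dots,P\}$. Phase $j$ ends the third quarter of a node of size $4b$ with probability at most $1/(4b)$. So the expected sum of $b$ over light, unclean nodes is $O(P\ln\ln n)$.

For some window, the sum of $b$ over light, clean nodes is therefore at least $PL/8$. By (12) and Lemma 6,

$$mPL/16=O((K+P\kappa)\ln L).$$

The left side has order $n\ln n$. Since $K=O(T)$ and $P\kappa=o(n)$, the right side is $O(cn\ln n)$. This is a contradiction when $c$ is small. ∎

*Theorem 3:* Let $d\ge1$ and allow arbitrary mutation laws.

1) On every nonabelian connected Lie group, the (1+1) EA has a positive ACR for some law and encoding.
2) On every abelian group, Lie or not, every invariant EA has a zero ACR. More precisely, $R_t=O(\ln\ln t/\ln t)$ on $f_a$ for almost every $a$.

*Proof:* 1) Consider two different words in variables $z_1,\dots,z_k$, neither of which repeats a variable. They define different maps $G^k\to G$. Indeed, either some variable occurs in only one word, or two variables occur in opposite orders. Give that variable a nontrivial value, or give those two variables noncommuting values, and set all the others to $1$.

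The maps are analytic and $G^k$ is connected, so they agree only on a nowhere dense set.

Mycielski's theorem [19] states that, given countably many nowhere dense finitary relations on a perfect Polish space, some Cantor subset has no tuple of distinct elements satisfying any of them. Hence $G$ contains a Cantor set in which different finite sequences of distinct elements have different products.

Give this set its fair-coin measure, and call its two halves $0$ and $1$. Let the cell of a bit string consist of the products of distinct elements taken in order from the indicated halves. The cells are disjoint and $\sigma$-compact. The law has no atoms, so it follows the full binary tree with child probabilities $1/2$. Apply Lemma 2.

2) Apply Lemma 7, the Borel–Cantelli lemma and Fubini's theorem. For almost every $a\in[0,1]^d$, almost surely,

$$\mathrm{err}_t\ge\exp(-Ct\ln\ln t/\ln t)$$

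for all large $t$, where $C$ depends only on $N$. So $e_t$ is eventually at least half this bound, and (1) gives the claim. Translating the encoding covers all other unit cubes. ∎

## V. CASE STUDIES

### A. Real Vectors and Bit Strings

Additive mutation of real genes and independent flipping of bits both take place in abelian groups. Theorem 3 therefore covers binary and Gray codes of infinite precision, redundant real encodings, and fixed Gaussian mutation in a separable Hilbert space. No decoder gives any of them a positive ACR.

### B. Self-Adaptation

Give $\mathbb R^d\times(0,\infty)$ the product $(x,\sigma)(z,\tau)=(x+\sigma z,\sigma\tau)$, and let $v$ be a unit vector. The $2^n$ products of $n$ factors from $\{(0,\tfrac12),(v,\tfrac12)\}$ are distinct. Any two of them satisfy $\gamma^{-1}\gamma'=(kv,1)$ for a nonzero integer $k$. Their translates of a small neighbourhood of $1$ are disjoint, so the group has exponential growth.

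By Theorem 1, some fixed density and encoding on this group have a positive ACR. If the genes $(x,\ln\sigma)$ are instead mutated by ordinary addition, no encoding has one. Storing a step size is thus not enough, and what matters is how mutations compose.

### C. Permutations

Let $G$ be the group of permutations of $\mathbb N$ that move finitely many points. Each finite subset generates a finite subgroup, so Theorem 1 gives a zero ACR for every invariant EA. Yet $G$ is ICC, so by Theorem 2 some invariant (1+1) EA converges linearly almost surely.

For this EA, the sample mean of any fixed number of runs decays geometrically. The empirical ACR of [1] then has a positive lower limit, although the true ACR tends to zero on almost every shifted sphere.

## VI. CONCLUSIONS

For mutation-based EAs with a fixed population size and a free choice of encoding, the necessity of adaptation is a property of the genotype group. For locally compact groups and laws with densities, the boundary for the ACR is exponential growth. For almost sure convergence on countable groups, it is the existence of an ICC quotient. For arbitrary laws on connected Lie groups, it is commutativity.

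Two questions are left open. One is to characterize the individual mutation laws that admit an encoding with a positive ACR. The other is to extend Theorem 2 to all locally compact groups.
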